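\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\spn}{span}

\title{Identifying Activity without Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lewis and Wright proved that approximate critical points of a composite function $h\circ c$ can approach only those closed pieces of the graph of $\partial h$ that carry a multiplier at the limit. Their theorem needs a transversality condition, which keeps the multiplier estimates bounded. We remove that condition by weighting the residuals according to the size of the estimate. We characterize when a suitable weight exists, and show that one does at every strict local minimizer of a definable (for example, semi-algebraic) problem. For polyhedral pieces, a Lipschitz Jacobian, and growth of order $\gamma$, it suffices to weight the stationarity and feasibility residuals by the powers $\gamma-1$ and $\gamma+1$. These exponents are sharp, and do not depend on the dimension or the degree of the data. For polyhedral decompositions we also find the exact qualification under which no weight is needed: in nonlinear programming it is relaxed constant positive linear dependence. Finally, at a strict local minimizer of a semi-algebraic problem, we recover all the active pieces from primal iterates alone.
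\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the composite problem
\begin{equation}\label{hc}
\min_x\ h\big(c(x)\big),
\end{equation}
and what an approximate solution of its first-order conditions reveals about a nearby point $\bar x$. Our standing hypothesis contains no constraint qualification.

\begin{assumption}\label{blanket}
The function $h\colon\R^m\to(-\infty,+\infty]$ is lower semicontinuous, the map $c\colon\R^n\to\R^m$ is $C^1$, and $h$ is finite at the point $\bar c=c(\bar x)$.
\end{assumption}

Our notation is that of \cite{RW}. In particular, $\partial h$ and $\partial^\infty h$ are the limiting and horizon subdifferentials. We write $N(\cdot)$ for a null space, and abbreviate
\[
A(x)=\nabla c(x)^*,\qquad \bar A=A(\bar x).
\]
The following notions come from Lewis and Wright \cite{LW}.

\begin{definition}
A {\bf multiplier vector} for $\bar x$ is a vector $v\in\partial h(\bar c)$ with $\bar Av=0$. A set $G\subset\gph\partial h$ is {\bf actively sufficient} for $\bar x$ if $(\bar c,v)\in G$ for some multiplier vector $v$.
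\end{definition}

Once such a set is known, the search for $\bar x$ can be confined to the system $(c(x),v)\in G$, $A(x)v=0$. Throughout, $G$ denotes a nonempty closed subset of $\R^m\times\R^m$ contained in $\gph\partial h$.

By a {\em triple} we mean a point $(x,z,v)$ with $x\in\R^n$ and $v\in\partial h(z)$. We attach four numbers to it:
\[
e=|z-c(x)|,\qquad g=|A(x)v|,\qquad d=\dist\big((z,v),G\big),\qquad \omega=1+|v|.
\]
The triple is {\em $\delta$-near} if $|x-\bar x|$, $e$, and $|h(z)-h(\bar c)|$ are all less than $\delta$. A sequence of triples is {\em approaching} if these three quantities tend to zero.

\begin{definition}
A {\bf test} is a nonnegative function $T$ of triples. Given a closed set $S\subset\R^n$ containing $\bar x$, the test is {\bf valid for $G$ along $S$} if there exists $\delta>0$ with this property: if some $\delta$-near triple with $x\in S$ satisfies $T<\delta$, then $G$ is actively sufficient for $\bar x$. When $S=\R^n$ we simply say {\bf valid}.
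\end{definition}

Equivalently, $T$ can tend to zero on an approaching sequence with $x_r\in S$ only if $G$ is actively sufficient. In this language, the main theorem of \cite{LW} states that the {\em plain test} $e+g+d$ is valid for every $G$, at any critical point satisfying the transversality condition
\begin{equation}\label{cq}
\partial^\infty h(\bar c)\cap N(\bar A)=\{0\}.
\end{equation}
The role of this condition is to bound $v_r$ on approaching sequences with $g_r\to0$.

The other identification results we know also control the multipliers. The calculus of identifiable sets in \cite{DL}, and the exact identification theorem for polynomial programs in \cite{ABKMT}, assume conditions like \eqref{cq}. The error bounds in \cite{Wr,IS} need no constraint qualification, but they hold near a fixed multiplier satisfying a second-order condition. The recent results of \cite{DILY} concern convex programs and convergent primal-dual sequences. Unbounded estimates do appear in the theory of sequential optimality conditions \cite{AHSS,AMRS,AMS}, where the question is whether the limit is critical, rather than which sets are active there.

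Here we allow both the multiplier set and the estimates to be unbounded, and ask larger estimates to be more accurate. A {\em weight} is a nondecreasing function $\phi\colon[1,\infty)\to[1,\infty)$, and we call it valid when the test $\phi(\omega)(e+g+d)$ is valid. Weighting never hides an actively sufficient set: if $(\bar c,\bar v)\in G$ and $\bar A\bar v=0$, then every test in this paper tends to zero on the triples $(x,\bar c,\bar v)$ as $x\to\bar x$. We determine when a valid weight exists, how fast it must grow, and when it can be omitted.

\section{Main result}\label{sec:main}

We call the problem {\em definable} if $h$ and the restriction of $c$ to some ball around $\bar x$ are definable in a common o-minimal structure on the real field \cite{vdDM}. We use {\em semi-algebraic} in the same way. For example, the problem is definable whenever $h$ is semi-algebraic and $c$ is real-analytic. We need three known facts.
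\begin{itemize}
\item {\em Choice} \cite{vdDM}. A definable family of nonempty sets has a definable selection.
\item {\em Monotonicity} \cite{vdDM}. A definable real function of $t>0$ is $C^1$ and monotone on some interval $(0,\epsilon)$.
\item {\em Projection formula} \cite[Proposition 4 and Lemma 8]{BDLS}. The domain of a lower semicontinuous definable function $h$ is a finite disjoint union of definable $C^1$ manifolds $M$, with each $h|_M$ of class $C^1$, such that for $z\in M$ every $v\in\partial h(z)$ projects onto the tangent space of $M$ at $z$ as the gradient of $h|_M$.
\end{itemize}
We also use the fact that a positive, nonincreasing, semi-algebraic function of $R\ge1$ is bounded below by $\kappa R^{-k}$ for some $\kappa>0$ and $k\ge0$ \cite[Section 2.6]{BCR}.

Our basic tool is a primal-dual version of the Bochnak--\L ojasiewicz inequality \cite{BL}. It places no bound on $v$.

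\begin{lemma}\label{lem:value}
If the problem is definable, there exists $\delta>0$ such that every $\delta$-near triple with $g\le1$ and $\omega^2e\le1$ satisfies
\begin{equation}\label{value}
|h(z)-h(\bar c)|\ \le\ 2\,|x-\bar x|\,g+3\,\omega e.
\end{equation}
\end{lemma}

\begin{proof}
Put $\theta=6/5$. We first record two consequences of monotonicity.

(i) If $a$ is a bounded nonnegative definable function, then for all small $t>0$ we have $a\le\theta a(t)$ on $(0,t]$. Indeed, near zero, $a$ either is nondecreasing or has a finite positive limit.

(ii) If $y$ is a definable curve with $y(t)\to0$ as $t\downarrow0$, then $|y'|\le\theta|y|'$ for small $t$. This is trivial if $y$ vanishes near zero. Otherwise $y'\ne0$ for small $t$, and $y'/|y'|$ converges to a unit vector $u$. Then $|y'|\le2\ip{u}{y'}$ near zero, so $\ell(t)=\int_0^t|y'|$ is finite, and $y(t)=\ell(t)(u+o(1))$. Hence $y/|y|\to u$, and $|y|'=\ip{y/|y|}{y'}=(1+o(1))|y'|$.

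Now suppose the lemma is false. The graph of $\partial h$ is definable, so by choice there is a definable curve of triples $(x(t),z(t),v(t))$, for small $t>0$, each of which is $t$-near, satisfies $g\le1$ and $\omega^2e\le1$, and violates \eqref{value}. For small $t$ the curve is $C^1$, and $z(t)$ stays in a single one of the manifolds $M$. Set $y=z-c(x)$ and $\rho=|x-\bar x|$, so that $e=|y|$. The projection formula gives
\[
(h\circ z)'=\ip{v}{z'}=\ip{A(x)v}{x'}+\ip{v}{y'}.
\]
Since $h(z(t))\to h(\bar c)$, property (ii) yields, for small $t$,
\begin{equation}\label{integral}
|h(z(t))-h(\bar c)|\ \le\ \theta\int_0^t g\rho'+\theta\int_0^t\omega e',
\end{equation}
where $\rho',e'\ge0$. By (i), the first integral is at most $\theta g(t)\rho(t)$. If $\omega$ is bounded near zero, the second is likewise at most $\theta\omega(t)e(t)$.

If $\omega$ is unbounded, then $1/\omega$ is nondecreasing near zero with limit $0$, and $\omega e\le1/\omega\to0$. Integrating by parts, and applying (i) to $\omega^2e$, we obtain
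\[
\int_0^t\omega e'\ =\ \omega(t)e(t)+\int_0^t(\omega^2e)\Big(\frac1\omega\Big)'\ \le\ (1+\theta)\,\omega(t)e(t).
\]
In either case, since $\theta^2<2$ and $\theta(1+\theta)<3$, inequality \eqref{integral} implies \eqref{value} for small $t$. This is a contradiction.
\end{proof}

There is an obvious obstruction to identification: $G$ might be actively sufficient for points arbitrarily close to $\bar x$, but not for $\bar x$. To describe it for a general function $h$, we must keep track of function values.

\begin{definition}
A pair $(x,t)\in\R^n\times\R$ is {\bf $G$-critical} if there is a vector $v$ with $(c(x),v)\in G$ and $A(x)v=0$, and a sequence $(z_k,v_k)\to(c(x),v)$ in $\gph\partial h$ with $h(z_k)\to t$. The set $G$ is {\bf spurious} if it is not actively sufficient for $\bar x$, and yet $(\bar x,h(\bar c))$ is a limit of $G$-critical pairs.
\end{definition}

If $h$ is continuous on its domain, or convex \cite[Example 13.30]{RW}, then necessarily $t=h(c(x))$. The $G$-critical pairs then correspond exactly to the points $x$ for which $G$ is actively sufficient.

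\begin{definition}
The problem has {\bf growth of order $\gamma\ge1$} relative to a closed set $S$ containing $\bar x$ if, for some $\sigma>0$,
\[
\dist\big((c(x),h(\bar c)),\,\epi h\big)\ \ge\ \sigma\dist(x,S)^\gamma\qquad\text{for all $x$ near $\bar x$.}
\]
\end{definition}

For $\gamma=2$ and $S=\{\bar x\}$, this is the composite form of essential local minimality of second order \cite{BGYZZ}. It follows from the usual second-order conditions, as we recall in Section~\ref{sec:nlp}. At any local minimizer of a semi-algebraic problem, growth of some order holds relative to the set $S$ of minimizers in a small closed ball. Indeed, the left-hand side is continuous and semi-algebraic on the ball, with zero set $S$, so \L ojasiewicz's inequality \cite[Corollary 2.6.7]{BCR} applies.

We can now state the main result.

\begin{theorem}\label{MAIN}
Under Assumption \ref{blanket}, the following hold for every closed set $G\subset\gph\partial h$.
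\begin{itemize}
\item[\rm(a)] Some weight is valid for $G$ if and only if $G$ is not spurious. In that case, if the problem and $G$ are semi-algebraic, some power $\omega^N$ is valid.
\item[\rm(b)] If the problem is definable and $\bar x$ is a strict local minimizer of $h\circ c$, then $G$ is not spurious.
\item[\rm(c)] Suppose that the problem is definable, that it has growth of order $\gamma$ relative to $S$, and that $\nabla c$ is Lipschitz near $\bar x$. If the plain test is valid for $G$ along $S$, then the test
\begin{equation}\label{testS}
d+\omega^{\gamma}g+\omega^{\gamma+1}e
\end{equation}
is valid for $G$. When $S=\{\bar x\}$, so is the test
\begin{equation}\label{test0}
d+\omega^{\gamma-1}g+\omega^{\gamma+1}e.
\end{equation}
\end{itemize}
\end{theorem}

Section \ref{sec:decomp} shows that the hypothesis on the plain test in (c) is automatic when $S=\{\bar x\}$ and $G$ is a polyhedron. Example \ref{ex:sharp} shows that the exponents are sharp.

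\begin{proof}
(a) Suppose $G$ is spurious, and fix a weight $\phi$ and $\delta>0$. Choose a $G$-critical pair $(x,t)$ with $|x-\bar x|<\delta$ and $|t-h(\bar c)|<\delta$, and its associated sequence $(z_k,v_k)$. The triples $(x,z_k,v_k)$ are eventually $\delta$-near. They have $e+g+d\to0$ with $\omega$ bounded, so eventually $\phi(\omega)(e+g+d)<\delta$. Thus $\phi$ is not valid.

Conversely, suppose $G$ is not spurious. If it is actively sufficient, every test is valid. If not, there exists $\eta\in(0,1)$ such that no $G$-critical pair satisfies $|x-\bar x|\le\eta$ and $|t-h(\bar c)|\le\eta$. For $R\ge1$, define
\[
\beta(R)=\inf\Big(\{1\}\cup\{e+g+d:\ (x,z,v)\text{ is an $\eta$-near triple with }\omega\le R\}\Big).
\]
If $\beta(R)$ were zero, some minimizing sequence would have $(x_k,z_k,v_k,h(z_k))$ converging to a point $(x,c(x),v,t)$. Since $G$ is closed, $(x,t)$ would be a $G$-critical pair of the excluded kind. Hence $\beta$ is positive and nonincreasing, and $\phi=1/\beta$ is a weight. Every $\eta$-near triple satisfies $\phi(\omega)(e+g+d)\ge1>\eta$, so $\phi$ is valid.

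In the semi-algebraic case, for small $\eta$, the function $\beta$ is semi-algebraic. Hence $\phi(R)\le CR^N$ for some $C$ and $N$, and $\omega^N$ is valid.

(b) Let $(x,t)$ be a $G$-critical pair sufficiently close to $(\bar x,h(\bar c))$, with associated $v$ and $(z_k,v_k)$. Lemma \ref{lem:value} applies to $(x,z_k,v_k)$ for large $k$, and the right-hand side of \eqref{value} tends to zero. Hence $t=h(\bar c)$. Lower semicontinuity gives $h(c(x))\le h(\bar c)$, so strict minimality forces $x=\bar x$. Then $v$ shows that $G$ is actively sufficient.

(c) Since $(z,h(z))\in\epi h$, the growth condition and Lemma \ref{lem:value} give the error bound
\begin{equation}\label{eb}
\sigma\dist(x,S)^\gamma\ \le\ e+|h(z)-h(\bar c)|\ \le\ 2\,|x-\bar x|\,g+4\,\omega e
\end{equation}
for all sufficiently near triples with $g\le1$ and $\omega^2e\le1$. Consider an approaching sequence on which the relevant test tends to zero. Since $\gamma\ge1$, we have $g_r\to0$ and $\omega_r^2e_r\to0$, so \eqref{eb} applies for large $r$.

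We claim that $a_r:=\omega_r\dist(x_r,S)$ tends to zero. For the test \eqref{testS}, multiplying \eqref{eb} by $\omega_r^\gamma$ gives
\[
\sigma a_r^\gamma\ \le\ 2|x_r-\bar x|\,\omega_r^\gamma g_r+4\omega_r^{\gamma+1}e_r\ \to\ 0.
\]
For the test \eqref{test0}, where $S=\{\bar x\}$, the same step gives
\[
\sigma a_r^\gamma\ \le\ 2a_r\,\omega_r^{\gamma-1}g_r+4\omega_r^{\gamma+1}e_r.
\]
If $a_r\ge a>0$ on a subsequence, dividing by $a_r$ gives $\sigma a^{\gamma-1}\le o(1)$, which is impossible. This proves the claim.

Let $y_r$ be a nearest point of $S$ to $x_r$, and let $L$ be a Lipschitz constant for $\nabla c$ near $\bar x$. Then $y_r\to\bar x$, and
\[
|A(y_r)v_r|\ \le\ g_r+La_r\ \to\ 0.
\]
Thus $(y_r,z_r,v_r)$ is an approaching sequence, with $y_r\in S$, on which the plain test tends to zero. By hypothesis, $G$ is actively sufficient.
\end{proof}

Part (a) contains the theorem of \cite{LW}. Under \eqref{cq}, the vectors $v_r$ are bounded on every approaching sequence with $g_r\to0$, so no closed set is spurious and all weights give equivalent tests. Part (b) is a Sard-type statement, related to the constancy of a polynomial objective on components of the Karush--Kuhn--Tucker variety \cite{NDP}. The idea of multiplying a residual by the multiplier appears, to the first power, in the complementary approximate optimality conditions of \cite{AMS}.

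For semi-algebraic data, a single weight works without any knowledge of exponents.

\begin{corollary}\label{sequence}
Suppose the problem is semi-algebraic, and let $\cG$ be a finite family of closed semi-algebraic subsets of $\gph\partial h$. Suppose no member is spurious, as is the case when $\bar x$ is a strict local minimizer. If an approaching sequence and sets $G_r\in\cG$ satisfy
\[
2^{|v_r|}\Big(|z_r-c(x_r)|+|\nabla c(x_r)^*v_r|+\dist\big((z_r,v_r),G_r\big)\Big)\ \to\ 0,
\]
then $G_r$ is actively sufficient for $\bar x$ for all large $r$.
\end{corollary}

\begin{proof}
Every power of $1+|v|$ is $O(2^{|v|})$. By Theorem \ref{MAIN}, each set occurring infinitely often among the $G_r$ is therefore actively sufficient.
\end{proof}

Even for curved pieces $G$, such as those described by ranks in semidefinite programming, the higher-order behavior of $c$ affects the required power only through $\gamma$.

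\begin{corollary}\label{firstorder}
Suppose that the problem is definable, that it has growth of order $\gamma$ relative to $\{\bar x\}$, and that $\nabla c$ is Lipschitz near $\bar x$. If $G$ is semi-algebraic, then $\omega^N$ is valid for $G$, for some $N$ depending only on $\gamma$, $G$, $\bar c$, and $\nabla c(\bar x)$.
\end{corollary}

\begin{proof}
Assume $G$ is not actively sufficient. The function
\[
R\ \mapsto\ \min\big\{|z-\bar c|+|\bar Av|+\dist((z,v),G):\ z,v\in\R^m,\ 1+|v|\le R\big\}
\]
is positive, nonincreasing, and semi-algebraic, so it is at least $\kappa R^{-k}$ for some $\kappa>0$ and $k\ge0$. Put $N=\gamma(k+1)+1$. If $\omega_r^N(e_r+g_r+d_r)\to0$ on an approaching sequence, then \eqref{eb} gives $\omega_r^{k+1}|x_r-\bar x|\to0$. Consequently
\[
|z_r-\bar c|+|\bar Av_r|+d_r\ \le\ e_r+g_r+d_r+O(\omega_r|x_r-\bar x|)\ =\ o(\omega_r^{-k}),
\]
contradicting the lower bound.
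\end{proof}

\section{Polyhedral graph decompositions}\label{sec:decomp}

We next ask when the plain test is valid along $S$. Taking $S=\R^n$ will tell us how far \eqref{cq} can be relaxed without changing the test. Taking $S$ to be a set of minimizers will supply the hypothesis in Theorem \ref{MAIN}(c). For arbitrary closed sets $G$, there is essentially no room to relax \eqref{cq}.

\begin{proposition}
Suppose that $h$ is convex, $\bar x$ has a multiplier vector, and $\nabla c(\bar x)\ne0$. If the plain test is valid for every closed set $G\subset\gph\partial h$, then \eqref{cq} holds.
\end{proposition}

\begin{proof}
Let $\bar v$ be a multiplier vector, and suppose $0\ne w\in\partial^\infty h(\bar c)\cap N(\bar A)$. By convexity, $\bar v+rw$ is a multiplier vector for $r=1,2,\dots$. The Minty map $(z,v)\mapsto z+v$ is a homeomorphism from $\gph\partial h$ onto $\R^m$ \cite[Chapter 12]{RW}, and $\bar c+N(\bar A)$ has empty interior. We can therefore choose $(z_r,v_r)\in\gph\partial h$, outside $\{\bar c\}\times N(\bar A)$, within distance $1/r$ of $(\bar c,\bar v+rw)$. These points form a set $G$ that is closed, since $|v_r|\to\infty$, and is not actively sufficient. Yet the triples $(\bar x,\bar c,\bar v+rw)$ have $e+g+d\to0$.
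\end{proof}

The pieces of a natural decomposition of $\gph\partial h$ often have more structure.

\begin{definition}
The set $G$ has {\bf polyhedral recession} if there are a compact neighborhood $U$ of $\bar c$, a compact set $B\subset\R^m\times\R^m$, and a polyhedral convex cone $K\subset\R^m$ such that
\[
G\cap(U\times\R^m)=B+(\{0\}\times K).
\]
A face $F$ of $K$ is {\bf balanced} if $\ri F$ meets $N(\bar A)$. The set $G$ satisfies the {\bf rank condition along $S$} if, for every balanced face $F$, the dimension of $A(x)(\spn F)$ is constant for $x\in S$ near $\bar x$.
\end{definition}

If the fiber $P=\{v:(\bar c,v)\in G\}$ is nonempty, then $K$ is its horizon cone. If $P$ is empty, we shrink $U$ and take $B=\emptyset$ and $K=\{0\}$.

Every polyhedron has polyhedral recession: take $U$ to be a box, and use the Minkowski--Weyl theorem. So does every closed subset of $\gph\partial h$ when $h$ is Lipschitz near $\bar c$, with $K=\{0\}$. The property also passes to products of pieces when $h$ is separable, so it covers, for instance, a maximum eigenvalue objective combined with scalar constraints.

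The rank condition is vacuous when $S=\{\bar x\}$, and always holds when $c$ is affine. It requires constant rank on every balanced face, whereas the qualifications of \cite{AHSS2,AHMR} require it on one distinguished subspace.

For $u\in\R^n$, the {\em tilted} problem is to minimize $h(c(x))-\ip{u}{x}$. Its multiplier vectors satisfy $\bar Av=u$ in place of $\bar Av=0$, and its stationarity residual is $g=|A(x)v-u|$.

\begin{theorem}\label{th:rank}
Suppose $G$ has polyhedral recession, with cone $K$.
\begin{itemize}
\item[\rm(a)] If $G$ satisfies the rank condition along $S$, then the plain test is valid for $G$ along $S$, for every tilt.
\item[\rm(b)] If $K$ is balanced and $\dim A(x)(\spn K)$ is not constant for $x\in S$ near $\bar x$, then for some tilt the plain test is not valid for $G$ along $S$.
\end{itemize}
\end{theorem}

\begin{proof}
We use a standard fact: if linear maps $M_r\to M$ all have the same rank as $M$, then every vector in $N(M)$ is a limit of vectors in $N(M_r)$. We write $A_r=A(x_r)$.

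(a) Consider an approaching sequence with $x_r\in S$, $A_rv_r\to u$, and $d_r\to0$. For large $r$, a nearest point of $G$ to $(z_r,v_r)$ has the form $(z_r',b_r+k_r)$, with $(z'_r,b_r)\in B$ and $k_r\in K$. Then $A_r(b_r+k_r)\to u$. Passing to a subsequence, we may assume $(z_r',b_r)\to(\bar c,b)\in B$. Replace $k_r$ by a vector of least norm in $\{k\in K:A_rk=A_rk_r\}$. It suffices to show that $(k_r)$ is bounded, since any cluster point $k$ satisfies $(\bar c,b+k)\in G$ and $\bar A(b+k)=u$.

Suppose instead that $|k_r|\to\infty$ and $k_r/|k_r|\to w$ on a subsequence. Then $w\in K\cap N(\bar A)$, so the face $F$ with $w\in\ri F$ is balanced. By the rank condition, there are vectors $w_r\in\spn F$ with $A_rw_r=0$ and $w_r\to w$.

Describe $K$ by finitely many inequalities $\ip{a_i}{k}\le0$. If $\ip{a_i}{w}=0$, then $a_i$ is orthogonal to $F$, so $\ip{a_i}{w_r}=0$. If $\ip{a_i}{w}<0$, then $\ip{a_i}{k_r}<0$ for large $r$. Also $\ip{k_r}{w_r}>0$ for large $r$. Hence, for a fixed large $r$ and small $\tau>0$, the vector $k_r-\tau w_r$ lies in $K$, has the same image under $A_r$ as $k_r$, and is shorter. This contradicts the choice of $k_r$.

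(b) Put $W=\spn K$ and $V=\bar AW$, and let $\Pi$ be the orthogonal projection onto $V$. Since rank is lower semicontinuous, there are points $x_r\to\bar x$ in $S$ with $\dim A_rW>\dim V$. The maps $\Pi A_r|_W$ converge to $\bar A|_W$, and for large $r$ they have rank $\dim V$.

Let $W_r\subset W$ be the null space of $\Pi A_r|_W$. Since $K$ is balanced, the fact above shows that $W_r\cap\ri K$ is nonempty for large $r$. This set is open in $W_r$. Moreover, $A_r$ does not vanish on $W_r$, because $\dim A_rW>\dim V$. After scaling, we therefore find $k_r\in W_r\cap K$ with $|A_rk_r|=1$. On a subsequence, $A_rk_r$ converges to a unit vector $y\in V^\perp$.

The fiber $P$ is nonempty, since $K\ne\{0\}$. It is the sum of a compact set and $K$, so $\bar AP$ lies within a bounded distance of $V$. Fix $v_0\in P$, and choose $\tau>0$ so large that $u=\bar Av_0+\tau y$ lies outside $\bar AP$. For this tilt, $G$ is not actively sufficient. However, the triples $(x_r,\bar c,v_0+\tau k_r)$ form an approaching sequence with $d_r=0$ and $g_r\to0$.
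\end{proof}

For the face-closed families of polyhedra suggested in \cite{LW}, we obtain an exact answer.

\begin{corollary}\label{exact}
Let $\cG$ be a finite family of polyhedra in $\gph\partial h$ that contains the nonempty faces of its members. The plain test is valid along $S$ for every member and every tilt if and only if every member satisfies the rank condition along $S$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{th:rank}(a). Suppose that $G\in\cG$, with fiber $P$ and cone $K$, violates the rank condition on a balanced face $F$. Write $F=K\cap a^\perp$, where $\ip{a}{\cdot}\le0$ on $K$. The maximizers of $\ip{a}{\cdot}$ over $P$ form a nonempty face $P'$ of $P$, with recession cone $F$. This face arises by turning some of the inequalities defining $G$ into equations, so it is the fiber of a face $G'\in\cG$ of $G$. Apply Theorem \ref{th:rank}(b) to $G'$.
\end{proof}

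Together, the two theorems give explicit tests that need no qualification.

\begin{corollary}\label{nocq}
Suppose that the problem is definable, that it has growth of order $\gamma$ relative to $S$, and that $\nabla c$ is Lipschitz near $\bar x$.
\begin{itemize}
\item[\rm(a)] If $S=\{\bar x\}$, then the test \eqref{test0} is valid for every set $G$ with polyhedral recession.
\item[\rm(b)] Suppose $h\circ c$ is constant on $S$, and $\cG$ is a finite family of polyhedra in $\gph\partial h$. Then $S$ has a relatively open dense subset $S_0$ such that, with any point of $S_0$ near $\bar x$ in the role of $\bar x$, the test \eqref{testS} is valid for every $G\in\cG$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Theorems \ref{MAIN}(c) and \ref{th:rank}(a). For (b), note that all nonempty fibers of a polyhedron have the same recession cone, so only finitely many faces $F$ arise. Each function $\dim A(x)(\spn F)$ is bounded, integer-valued, and lower semicontinuous, and hence is locally constant on a relatively open dense subset of $S$. Let $S_0$ be the intersection of these subsets. The growth inequality holds around every point of $S$ near $\bar x$, so the same two theorems apply there.
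\end{proof}

\section{Classical nonlinear programming}\label{sec:nlp}

Consider a feasible point $\bar x$ of the problem
\[
\text{(NLP)}\qquad \min\big\{f(x):\ p_i(x)=0\ \ (i=1,\dots,s),\quad q_j(x)\le0\ \ (j=1,\dots,t)\big\},
\]
with $C^1$ data. Its Lagrangian is $\mathcal L(x,\lambda,\mu)=f(x)+\ip{\lambda}{p(x)}+\ip{\mu}{q(x)}$, and its active set is $\bar J=\{j:q_j(\bar x)=0\}$. Following \cite{LW}, take $c=(f,p,q)$, and let $h(a,y,w)$ equal $a$ if $y=0$ and $w\le0$, and $+\infty$ otherwise. Then $\gph\partial h$ is the union, over $J\subset\{1,\dots,t\}$, of the polyhedra
\[
G^J=\big\{\big((a,0,w),(1,\lambda,\mu)\big):\ w\le0,\ \mu\ge0,\ w_j=0\ (j\in J),\ \mu_j=0\ (j\notin J)\big\}.
\]
We call $J$ {\em sufficient} when $G^J$ is actively sufficient. This means that $J\subset\bar J$ and $\nabla_x\mathcal L(\bar x,\lambda,\mu)=0$ for some $\lambda$ and some $\mu\ge0$ supported in $J$. Condition \eqref{cq} is the Mangasarian--Fromovitz qualification.

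A strictly weaker qualification was introduced in \cite{AHSS}. Choose $E$ so that $\{\nabla p_i(\bar x)\}_{i\in E}$ is a basis for the span of all the equality gradients at $\bar x$. {\em Relaxed constant positive linear dependence} (RCPLD) consists of two requirements. First, the equality gradients have constant rank near $\bar x$. Second, if $I\subset\bar J$ and
\begin{equation}\label{pld}
\sum_{i\in E}\lambda_i\nabla p_i(\bar x)+\sum_{j\in I}\mu_j\nabla q_j(\bar x)=0\quad\text{for some $(\lambda,\mu)\ne0$ with $\mu\ge0$,}
\end{equation}
then the gradients indexed by $E$ and $I$ are linearly dependent at all points near $\bar x$. This turns out to be exactly the condition that the plain test needs.

\begin{corollary}\label{rcpld}
For fixed constraints, the plain test is valid for every set $G^J$ and every $C^1$ objective $f$ if and only if RCPLD holds at $\bar x$.
\end{corollary}

\begin{proof}
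Suppose the test is always valid. For $I\subset\bar J$, the cone of $G^I$ is
\[
\{0\}\times\R^s\times\{\mu\ge0:\ \mu_j=0\ (j\notin I)\}.
\]
Tilting amounts to a linear change in $f$. Hence, by Theorem \ref{th:rank}(b), whenever this cone is balanced, the family consisting of all equality gradients and of $\{\nabla q_j\}_{j\in I}$ has constant rank near $\bar x$. For $I=\emptyset$ the cone is a subspace, and so is balanced. This gives the first requirement.

Next suppose \eqref{pld} holds, and let $I'$ be the support of $\mu$. The cone of $G^{I'}$ is balanced, and the corresponding family has rank less than $|E|+|I'|$ at $\bar x$. The same is then true near $\bar x$, which gives the second requirement.

The converse is the argument of \cite{AHSS}, applied to a subsystem. Suppose the plain test for $G^J$ tends to zero on an approaching sequence. Passing to nearest points in $G^J$ shows that $J\subset\bar J$, and that $\nabla_x\mathcal L(x_r,\lambda_r,\mu_r)\to0$ for some $\lambda_r$ and some $\mu_r\ge0$ supported in $J$. By the first requirement and Carath\'eodory's theorem, we can change these multipliers, leaving $\nabla_x\mathcal L$ unchanged, so that they are supported in $E$ and in a set $I\subset J$ whose gradients are jointly independent at $x_r$. On a subsequence, $I$ is fixed. If the multipliers were unbounded, a normalized limit would satisfy \eqref{pld}, contradicting the second requirement. A cluster point then shows that $J$ is sufficient.
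\end{proof}

The new assertion here is necessity. The statement does not presuppose that $\bar x$ has a multiplier. The weaker cone-continuity property of \cite{AMRS} guarantees one whenever the residuals tend to zero. When that property holds and RCPLD fails, the proof therefore produces a true Karush--Kuhn--Tucker point at which the plain test accepts a wrong index set.

With weights, the qualification can be dropped altogether.

\begin{corollary}\label{sosc}
Suppose $f$, $p$, and $q$ are $C^2$ and definable in a common o-minimal structure near $\bar x$, as is the case if they are analytic. Suppose that, for each $y\ne0$ satisfying
\begin{equation}\label{critcone}
\ip{\nabla f(\bar x)}{y}\le0,\qquad\nabla p(\bar x)y=0,\qquad\ip{\nabla q_j(\bar x)}{y}\le0\ \ (j\in\bar J),
\end{equation}
some Lagrange multiplier $(\bar\lambda,\bar\mu)$ satisfies $\ip{y}{\nabla^2_{xx}\mathcal L(\bar x,\bar\lambda,\bar\mu)y}>0$. Then there exists $\delta>0$ with the following property. Let $|x-\bar x|<\delta$, $\lambda\in\R^s$, $\mu\in\R^t_+$, and $M=1+|(\lambda,\mu)|$, and suppose
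\[
M\,|\nabla_x\mathcal L(x,\lambda,\mu)|+M^3\Big(|p(x)|+|q^+(x)|+\sum_{j:\,\mu_j>0}|q_j(x)|\Big)<\delta,
\]
where $q^+$ is the componentwise positive part. Then every index set $J$ with $q_j(x)>-\delta$ for $j\in J$, and $\mu_j<\delta$ for $j\notin J$, is sufficient.
\end{corollary}

\begin{proof}
We first recall the standard argument for growth of order two relative to $\{\bar x\}$. The distance in the growth condition is comparable to
\begin{equation}\label{merit}
(f(x)-f(\bar x))^++|p(x)|+|q^+(x)|.
\end{equation}
Suppose this is $o(|x_r-\bar x|^2)$ on a sequence $x_r\to\bar x$ with $x_r\neq\bar x$. On a subsequence, $(x_r-\bar x)/|x_r-\bar x|$ converges to a vector $y$ satisfying \eqref{critcone}. For the corresponding multiplier,
\[
\mathcal L(x_r,\bar\lambda,\bar\mu)-\mathcal L(\bar x,\bar\lambda,\bar\mu)\le o(|x_r-\bar x|^2),
\]
which contradicts Taylor's formula. Thus Corollary \ref{nocq}(a) shows that $d+\omega g+\omega^3e$ is valid for each of the finitely many sets $G^J$.

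Given $(x,\lambda,\mu)$, set $w_j=0$ if $\mu_j>0$, and $w_j=\min\{q_j(x),0\}$ otherwise. With $z=(f(x),0,w)$ and $v=(1,\lambda,\mu)$, we have $v\in\partial h(z)$, $h(z)=f(x)$, $\omega\le2M$, and $g=|\nabla_x\mathcal L|$. The residual $e$ is at most the sum in parentheses in the statement. Replacing $w_j$ by zero for $j\in J$, and $\mu_j$ by zero for $j\notin J$, gives a point of $G^J$, so $d\le\sqrt t\,\delta$. The result follows for small $\delta$.
\end{proof}

\begin{example}[The exponents are sharp]\label{ex:sharp}
Let $\gamma\ge2$ be an even integer. At $\bar x=0$, consider the problem
\[
\min\big\{x_1+x_2^\gamma:\ -x_1\le0,\ \ q_2(x)\le0\big\},
\]
where the polynomial $q_2$ and its gradient vanish on $S=\{x:x_1=x_2=0\}$. The quantity \eqref{merit} bounds both $|x_1|$ and $x_2^\gamma$, so growth of order $\gamma$ holds relative to $S$. The constraint gradients are constant on $S$, so the rank condition holds along $S$. Multipliers exist, and all have $\mu_1=1$, so $J=\{2\}$ is not sufficient.

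Consider triples with $x_1=0$, $x_2=\tau\downarrow0$, $z=(f(x),0,0)$, and $v=(1,0,1/\tau)$. For $G=G^J$ they have $d=0$ and $\tau\omega\to1$. Three choices of $q_2$ give the following residuals. In the last, $k$ is any positive integer and $x_3=\tau^{1/k}$.
\[
\begin{array}{c|l|c|c}
n & q_2(x) & g & e\\ \hline
2 & -x_1x_2 & \gamma\tau^{\gamma-1} & 0\\[2pt]
2 & -x_1x_2-\frac{\gamma}{\gamma+1}x_2^{\gamma+1} & 0 & \frac{\gamma}{\gamma+1}\tau^{\gamma+1}\\[2pt]
3 & -x_1x_2-\gamma x_2^\gamma(x_2-x_3^k) & \gamma k\,\tau^{\gamma-1/k} & 0
\end{array}
\]
The first row shows that the exponent $\gamma-1$ in \eqref{test0} cannot be lowered. The second does the same for $\gamma+1$ in both tests. The third, for large $k$, does the same for $\gamma$ in \eqref{testS}. In each case the other residuals vanish, so weighting them more heavily cannot compensate. In particular, the plain test fails in all three problems, and the powers $M$ and $M^3$ in Corollary \ref{sosc} are the least possible.
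\end{example}

\begin{example}[Spurious sets]
Neither definability nor strictness can be dropped from Theorem \ref{MAIN}(b). First, minimize $x\in\R$ subject to $-x\le0$ and $e^{-1/x^2}\sin(1/x)\le0$, with the latter function extended by zero at the origin. The data are $C^\infty$, and growth of order one holds relative to $\{0\}$. The set $\{2\}$ is sufficient at each point $1/(2k\pi)$, for $k=1,2,\dots$, but not at $0$.

Second, minimize $x_1$ over $\R^2$ subject to $-x_1\le0$ and $-x_1x_2^2\le0$. The set $\{2\}$ is sufficient at each minimizer $(0,\tau)$ with $\tau\ne0$, but not at the minimizer $0$. In both problems, no weight is valid for $G^{\{2\}}$ at the origin.
\end{example}

\section{Identifying all activity via a least-residual subproblem}\label{sec:sub}

Lewis and Wright generate triples from a proximal subproblem, and show by example that it can miss an actively sufficient set \cite{LW}. We end with a rule that uses only primal iterates, requires no constraint qualification, and misses none.

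Let $\cG$ be a finite family of closed subsets of $\gph\partial h$, and let $x_r\to\bar x$ at an arbitrary rate. For $G\in\cG$, define
\begin{equation}\label{sub}
\psi_r(G)=\min_{k=1,\dots,r}\ 2^k\min\big\{|z-c(x_r)|+|\nabla c(x_r)^*v|:\ (z,v)\in G,\ |v|\le k\big\},
\end{equation}
and put $\psi_r=\min_{G\in\cG}\psi_r(G)$. The inner minimum is attained when it is feasible, and is $+\infty$ otherwise. When $G$ is a polyhedron, it is a convex program. We compare $\psi_r(G)$ with a logarithmic threshold, a device due to Facchinei, Fischer, and Kanzow \cite{FFK}, reading $-1/\log0$ as $0$.

\begin{theorem}\label{th:all}
Suppose the problem and the members of $\cG$ are semi-algebraic, and $h$ is continuous at $\bar c$ relative to its domain. Let $\bar x$ be a strict local minimizer for which some member of $\cG$ is actively sufficient. Then $\psi_r\to0$, and for all large $r$,
\[
\{G\in\cG:\ \psi_r(G)\le-1/\log\psi_r\}\ =\ \{G\in\cG:\ G\text{ is actively sufficient for }\bar x\}.
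\]
\end{theorem}

\begin{proof}
Put $\rho_r=|x_r-\bar x|$. The maps $c$ and $\nabla c$ are continuous and semi-algebraic near $\bar x$. By \L ojasiewicz's inequality, they satisfy a H\"older estimate at $\bar x$, with some exponent $\alpha>0$. Suppose $G$ is actively sufficient, with multiplier vector $\bar v$. Using the point $(\bar c,\bar v)$ and a fixed $k\ge|\bar v|$ in \eqref{sub} gives
\begin{equation}\label{upper}
\psi_r(G)=O(\rho_r^\alpha).
\end{equation}
Hence $\psi_r\to0$, and the thresholds tend to zero.

Suppose a set $G$ meets the threshold for infinitely many $r$. For those $r$, minimizers in \eqref{sub} give triples with $d_r=0$ and $2^{|v_r|}(e_r+g_r)\to0$. Since $z_r\to\bar c$, continuity gives $h(z_r)\to h(\bar c)$, so this sequence is approaching. By Corollary \ref{sequence}, $G$ is actively sufficient.

For the reverse inclusion, take triples and integers $k_r$ attaining $\psi_r$. They again form an approaching sequence. Since $\omega_r\le1+k_r$, we have $g_r+\omega_r^2e_r=O(\psi_r)$. The problem has growth of some order $\gamma$ relative to $\{\bar x\}$. The bound \eqref{eb}, whose derivation did not use Lipschitz continuity of $\nabla c$, then gives $\rho_r^\gamma=O(\psi_r)$. By \eqref{upper}, each actively sufficient $G$ satisfies $\psi_r(G)=O(\psi_r^{\alpha/\gamma})$, and so meets the threshold for all large $r$.
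\end{proof}

Consider in particular a polynomial instance of (NLP), with the family $\{G^J\}$, at a strict local minimizer that has a Lagrange multiplier. The rule finds every sufficient index set. The largest of these is $\bar J$, so it also finds the exact active set.

Least-residual subproblems were used to find $\bar J$ in \cite{OW}, under the Mangasarian--Fromovitz and second-order conditions, and in \cite{ABKMT}, under the Mangasarian--Fromovitz condition. Theorem \ref{th:all} needs neither condition. The price is computational: \eqref{sub} involves one subproblem for each $k$ and each member of $\cG$, and the family may be large.

\end{document}
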